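# Conditioning Bayesian Networks on Events of Probability Zero: Invariance, Structure, and Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Full conditional probabilities support many inequivalent concepts of independence, and the tables of a Bayesian network need not determine a joint full conditional probability. This paper shows that, in finite networks, the lower and upper probabilities of a query are nevertheless the same for every concept that meets four conditions. The concept must be symmetric, imply irrelevance, satisfy a functional form of Decomposition and Weak Union, and allow independent products of arbitrary marginals. Contraction is not needed. The bounds are extreme values of ordinary posteriors, one for each minimal set of local null events that explains the evidence. The same bounds result from h-independence, kr-independence, full independence, and networks with infinitesimal parameters. The joint distributions of infinitesimal networks with given tables form a set homeomorphic to the Pareto boundary of an explicit zonotope; this gives the structure of kr-independence. Comparing an upper probability with a threshold is $\mathrm{NP}^{\mathrm{PP}}$-complete. For single-variable queries with bounded treewidth and bounded numbers of values, equality of the two bounds is decidable in polynomial time, and both have fully polynomial approximation schemes.

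**Keywords:** Full conditional probabilities, Independence concepts, Bayesian networks, Non-uniqueness, Lower and upper probabilities

## 1. Introduction

A standard Bayesian network answers every query $\mathbb P(A|B)$ with $\mathbb P(B)>0$, and says nothing about evidence of probability zero. Full conditional probabilities assign a value to $\mathbb P(A|B)$ for every nonempty $B$. They are used for this purpose in game theory [1, 10, 12] and in the theory of coherent probabilities [5].

Cozman [6] identified two obstacles to a theory of Bayesian networks in this setting. First, several concepts of independence compete, and most fail some graphoid property, so that the Markov condition no longer implies the statements given by d-separation. Second, the graph and the tables do not determine the joint distribution. He proposed that the modeler supply infinitesimals to select one joint distribution. He left open both the treatment of a network as a *set* of full conditional probabilities and the structure of Kohlberg–Reny (kr-) independence.

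We address both problems for finite networks. For tables of the usual kind, the main result is easy to describe. Call a null table entry a *fault*, and call a minimal set of faults that explains the evidence $B$ a *diagnosis*. Each diagnosis $D$ gives an ordinary posterior $P_D$. The tight bounds on a query are then

$$\underline{\mathbb P}(A|B)=\min_D P_D(A),\qquad \overline{\mathbb P}(A|B)=\max_D P_D(A).$$

This holds for every concept of independence that meets the four conditions of Section 3.1, whether one imposes only the ordered Markov condition or all d-separations. Within this class, therefore, no stronger concept can narrow the bounds, and failure of Contraction cannot widen them. The invariance concerns one query at a time: the joint range of two queries can depend on the assumptions.

Minimal diagnoses are due to Reiter [21]. Products of infinitesimal or symbolic weights have been used to order configurations in default reasoning and in preference networks [2, 3, 20], where the product form is part of the model. We assume no product form, and the distributions we bound need not have one. De Bock [8] treats credal networks as sets of full conditional probabilities under one-directional irrelevance. Our result needs irrelevance in both directions. Earlier geometric and algorithmic work is credited where it is used.

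Section 2 gives background and defines diagnoses. Section 3 proves the invariance theorem. Section 4 describes infinitesimal networks and kr-independence. Section 5 treats computation, and Section 6 derives the strong extension of a credal network. Appendix A shows the limits of the invariance.

## 2. Background

All possibility spaces are finite. An event is *possible* if it is nonempty. Variables that generate the same partition are identified.

### 2.1. Full conditional probabilities

A full conditional probability gives, for each possible $C$, a probability measure $\mathbb P(\cdot|C)$ concentrated on $C$, such that

$$\mathbb P(A\cap B|C)=\mathbb P(A|B\cap C)\,\mathbb P(B|C)\qquad\text{if }B\cap C\ne\emptyset .$$

We use the following standard facts [6, Section 2]. The space is partitioned into *layers* $L_0,L_1,\dots$, carrying positive distributions $\mathbb P_0,\mathbb P_1,\dots$. The *layer number* $\circ(B)$ is the least $i$ such that $B$ meets $L_i$, and $\mathbb P(\cdot|B)=\mathbb P_{\circ(B)}(\cdot|B)$. The *relative probability*

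$$\rho(A;B)=\frac{\mathbb P(A|A\cup B)}{\mathbb P(B|A\cup B)}\in[0,\infty]$$

vanishes exactly when $\circ(A)>\circ(B)$. Moreover,

$$\rho(A;B)=\frac{\mathbb P(A|C)}{\mathbb P(B|C)}\qquad\text{if }A\cup B\subseteq C\text{ and }\mathbb P(B|C)>0. \tag{1}$$

A full conditional probability is determined by its values given two-element events. Convergence means convergence of every $\mathbb P(A|B)$. The full conditional probabilities on a given space form a compact set.

### 2.2. Concepts of independence

We follow the terminology of [6]. Conditioning events below range over possible events.

Variables $X$ and $Y$ are *epistemically independent* given $Z$ if $\mathbb P(y|x,z)=\mathbb P(y|z)$, and likewise with $X$ and $Y$ exchanged. They are *h-independent* given $Z$ if

$$\mathbb P(B|C\cap C'\cap z)=\mathbb P(B|C'\cap z)$$

for all events $C$ about $X$ and $B,C'$ about $Y$, and likewise with $X$ and $Y$ exchanged. In that case, for events $A$ about $X$,

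$$\mathbb P(A\cap B|C\cap C'\cap z)=\mathbb P(A|C\cap z)\,\mathbb P(B|C'\cap z). \tag{2}$$

They are *kr-independent* given $Z$ if, given each $z$, their joint range is a product and their joint full distribution is a limit of positive product distributions [12].

Three further concepts involve the numbers $\circ(A|B)=\circ(A\cap B)-\circ(B)$, with $\circ(\emptyset)=\infty$.

- *Full independence* [7] is h-independence together with $\circ(x,y|z)=\circ(x|z)+\circ(y|z)$.
- *Layer independence* [6] is this last equation together with standard conditional independence under every $\mathbb P_i$.
- *Cs-independence* [5, 23], in its weak form and imposed in both directions, requires that the probability of $x$ and the layer numbers of $x$ and $x^c$ be the same given $\{y,z\}$ as given $\{y^c,z\}$. It implies epistemic independence.

### 2.3. Networks

A *network* has a directed acyclic graph with variables $X_1,\dots,X_n$, numbered in topological order. For each node $v$ and each configuration $r$ of its parents there is a *row*. A row consists of:

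- a nonempty set of *allowed* values of $X_v$;
- a partition of these values into *blocks*, arranged as the vertices of a rooted tree;
- a positive distribution $p$ on each block.

Write $b^+$ for the parent of block $b$ in its tree. When $r$ is possible, the row stands for the assessments

$$\mathbb P(X_v=a\,|\,X_v\in b,\ r)=p(a)\quad(a\in b),\qquad \mathbb P(X_v\in b\,|\,X_v\in b\cup b^+,\ r)=0. \tag{3}$$

Thus the root block has probability one, and each other block is infinitely less likely than its ancestors.

Trees let us treat two cases together. In a *full table*, each tree is a path, so each row is a full distribution whose layers are the blocks. In an *ordinary table*, the root holds the values of positive probability, and each allowed value of probability zero is a leaf attached to the root.

Let $\Omega$ be the set of configurations $x=(x_1,\dots,x_n)$ that use only allowed values. A *model* is a full conditional probability, on any finite space, with variables $X_1,\dots,X_n$ that have joint range $\Omega$ and satisfy (3).

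Fix a concept of independence. A model satisfies the *ordered Markov condition* if each $X_v$ is independent of its non-parent predecessors, when there are any, given its parents. It satisfies the *global Markov condition* if every d-separation is an independence. The global condition implies the ordered one.

### 2.4. Faults and diagnoses

A *fault* is a non-root block of a row. Blocks of different rows count as different faults. Let $J$ be the set of all faults.

A configuration $x\in\Omega$ selects one row and one block at each node. Its *fault set* $F(x)\subseteq J$ consists of the non-root blocks on the paths from the roots to the selected blocks. Its *weight* is $p(x)=\prod_v p(x_v)>0$, each factor being read from the selected block.

**Definition 1.** A *diagnosis* of a nonempty $B\subseteq\Omega$ is an inclusion-minimal member of $\{F(x):x\in B\}$. For a diagnosis $D$, let $P_D$ be the distribution proportional to $p$ on $\{x\in B:F(x)=D\}$.

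If some $x\in B$ has no faults, then $\emptyset$ is the only diagnosis and $P_\emptyset$ is the usual posterior.

**Example 1.** Let $X$ be a fair bit, and let its child $Y$ equal $X$ with probability $0.9$. Give $Y$ a binary child $E$, and give $X$ a binary child $E'$. For both children, the value $1$ is allowed but has probability zero in every row. The evidence $E=1$ has two diagnoses, one for each row of $E$. They give $X=1$ the probabilities $0.1$ and $0.9$. Both give $E'=1$ probability zero, because a fault at $E'$ is not needed to explain the evidence. □

## 3. Invariance of inference

### 3.1. Admissible concepts

A *concept of independence* assigns a ternary relation $(X\perp\!\!\!\perp Y\,|\,Z)$ to each full conditional probability. The relation may depend on the whole underlying space, for instance through layer numbers.

**Definition 2.** A concept is *admissible* if it satisfies the following conditions.

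- **(A1)** $(X\perp\!\!\!\perp Y|Z)$ implies $(Y\perp\!\!\!\perp X|Z)$.
- **(A2)** $(X\perp\!\!\!\perp Y|Z)$ implies $\mathbb P(y|x,z)=\mathbb P(y|z)$ whenever $\{x,z\}$ is possible.
- **(A3)** If $(X\perp\!\!\!\perp Y|Z)$, and $X'$ and $W$ are functions of $(X,Z)$, then $(X'\perp\!\!\!\perp Y\,|\,(W,Z))$.
- **(A4)** For every finite list of full distributions, some space carries logically independent variables with these distributions, such that any two disjoint nonempty groups of them are independent.

Condition (A3) is a functional form of Decomposition and Weak Union. Condition (A4) asks only that some independent product exist.

Every admissible concept implies h-independence. Indeed, for events $C$ about $X$ and $B,C'$ about $Y$, conditions (A1) and (A3) give $(1_C\perp\!\!\!\perp 1_B\,|\,(1_{C'},Z))$, and (A2) applies.

**Theorem 1.** *Fix an admissible concept, a network, and a nonempty $B\subseteq\Omega$.*

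1. *In every model that satisfies the ordered Markov condition, the distribution of $(X_1,\dots,X_n)$ given $B$ is a convex combination of the $P_D$, where $D$ ranges over the diagnoses of $B$.*
2. *Each $P_D$ is the distribution given $B$ in some model that satisfies the global Markov condition.*

*Hence, under either Markov condition and for every $f:\Omega\to\mathbb R$, the tight bounds on the conditional expectation of $f$ are*

$$\underline{\mathbb E}(f|B)=\min_D\sum_xP_D(x)f(x),\qquad \overline{\mathbb E}(f|B)=\max_D\sum_xP_D(x)f(x). \tag{4}$$

The proof rests on two lemmas.

### 3.2. What the Markov condition forces

**Lemma 1.** *Consider a model, and suppose that either*

*(a) it satisfies the ordered Markov condition for h-independence, or*

*(b) the tables are ordinary and it satisfies the global Markov condition for epistemic independence.*

*Then, for $x,y\in\Omega$,*

$$\rho(y;x)=\begin{cases}p(y)/p(x)&\text{if }F(x)=F(y),\\ 0&\text{if }F(x)\subsetneq F(y).\end{cases} \tag{5}$$

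*Proof.* (a) We prove (5) for prefixes $x_{\le v},y_{\le v}$, with fault sets and weights restricted to the first $v$ nodes. The case $v=0$ is trivial. Suppose $F(x_{\le v})\subseteq F(y_{\le v})$. By induction, $\kappa=\rho(y_{<v};x_{<v})$ is finite and is given by (5).

Suppose first that $x_v$ lies in a root block. Then $\mathbb P(x_v|x_{<v})=p(x_v)>0$. Similarly, $\mathbb P(y_v|y_{<v})$ is $p(y_v)$ if $y_v$ lies in a root block, and is zero otherwise. Apply (1) with $C=\{X_{<v}\in\{x_{<v},y_{<v}\}\}$ to get

$$\rho(y_{\le v};x_{\le v})=\kappa\,\frac{\mathbb P(y_v|y_{<v})}{p(x_v)}.$$

This is the required value.

Suppose next that $x_v$ lies in a non-root block $b$ of row $r$. The fault $b$ belongs to $F(y_{\le v})$. So $y$ selects the *same row* $r$, and $y_v$ lies in $b$ or in a descendant of $b$. We can therefore apply (2) given $r$, conditioning on $X_{<v}\in\{x_{<v},y_{<v}\}$ and on $X_v\in\{x_v,y_v\}$. With (1), this gives

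$$\rho(y_{\le v};x_{\le v})=\kappa\,\rho(y_v\cap r;\,x_v\cap r).$$

By (3), the last factor is $p(y_v)/p(x_v)$ if $y_v\in b$, and is zero otherwise. This completes the induction.

(b) Let $\theta_v(y)$ be the ordinary table entry selected by $y$ at node $v$, so that $\theta_v(y)=0$ at a fault. Fix $x$. Let $N$ be the set of nodes at which $x$ has a fault, and let $K$ consist of these nodes and their parents. Let $H_v$ be the event that $X_u=x_u$ for all $u\in K$ with $u\le v$. We claim that, on prefixes compatible with $H_v$,

$$\mathbb P(y_{\le v}|H_v)\ \propto\prod_{u\le v,\ u\notin N}\theta_u(y). \tag{6}$$

Note that the right side is positive at $x$.

Assume (6) for $v-1$. If $v\notin N$, multiply by $\mathbb P(y_v|y_{<v})=\theta_v(y)$. If in addition $v\in K$, condition on $X_v=x_v$, which has positive probability given $H_{v-1}$. In both cases (6) follows.

If $v\in N$, all parents of $v$ lie in $K$. So the predecessors of $v$ in $K$ d-separate $v$ from its other predecessors. Epistemic independence gives $\mathbb P(y_{<v}|H_v)=\mathbb P(y_{<v}|H_{v-1})$, and (6) follows again.

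In an ordinary table, a fault specifies the values of a node and of its parents. Hence every $y$ with $F(x)\subseteq F(y)$ lies in $H_n$, and its additional faults are at nodes outside $N$. Now (1) and (6) give (5). □

### 3.3. Attaining the bounds

Condition (A4) gives no control over the relative sizes of independent null events. We get around this by requesting many such events and assigning their roles only after their order is known.

**Lemma 2.** *Fix an admissible concept and a set $D\subseteq J$. There is a model satisfying the global Markov condition in which $\circ(y)>\circ(x)$ whenever $F(x)=D$ and $F(y)\not\subseteq D$.*

*Proof.* Put $k=|D|$. Apply (A4) to the following *noise variables*:

- one variable $V_b$ for each block $b$ of each row, with the positive distribution $p$ on $b$;
- $k+(k+1)(|J|-k)$ bits, each of which is on with probability zero.

*Step 1: ordering the noise.* By (A2), changing the value of one $V_b$ does not change the layer number of a noise configuration. So this number is a function $\ell(T)$ of the set $T$ of bits that are on. Again by (A2),

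$$T\subsetneq T'\ \Longrightarrow\ \ell(T)<\ell(T'). \tag{7}$$

Number the bits so that $\ell(\{1\})\le\ell(\{2\})\le\cdots$. Any pair of bits is h-independent of the remaining noise. Therefore

$$i<i',\quad i,i'\notin T\ \Longrightarrow\ \ell(T\cup\{i\})\le\ell(T\cup\{i'\}). \tag{8}$$

Assign disjoint sets of bits $T_j$ to the faults. The faults in $D$ receive the first $k$ bits, one each, and every other fault receives $k+1$ bits. For $j\notin D$, remove one bit from $T_j$ and exchange the other $k$ for the first $k$ bits. By (7) and (8),

$$\ell(T_j)>\ell(\{1,\dots,k\})\qquad(j\notin D). \tag{9}$$

*Step 2: defining the variables.* Say that fault $j$ is *triggered* when all bits in $T_j$ are on. Fix an order on the children of each block, and define $X_1,\dots,X_n$ successively. In the row selected by the parents of $v$, start at the root. Move to the first triggered child for as long as there is one. If the walk stops at $b$, set $X_v=V_b$.

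Only allowed values are produced. Conversely, each $x\in\Omega$ is produced by turning on exactly the bits of the faults in $F(x)$ and choosing the $V_b$ suitably. So the joint range is $\Omega$.

The event that row $r$ is selected and the walk stops at $b$ does not involve $V_b$. By h-independence, the first equation of (3) holds. Now take a noise configuration in this event, with $b$ not the root, and turn off the bits of all children of $b^+$. The same row is selected, the walk stops at $b^+$, and the layer number decreases by (7). This proves the second equation of (3). We thus have a model.

If $F(x)=D$, then $\circ(x)\le\ell(\{1,\dots,k\})$. If $F(y)$ contains some $j\notin D$, then $y$ occurs only when $j$ is triggered, so $\circ(y)\ge\ell(T_j)$. By (9), $\circ(y)>\circ(x)$.

*Step 3: the global Markov condition.* Let $K$ d-separate the nonempty sets $I$ and $I'$, and let $G$ consist of $I\cup I'\cup K$ and all their ancestors. Call a node together with its parents a *family*. By the moralization criterion [13], $G\setminus K$ splits into sets $R\supseteq I$ and $R'\supseteq I'$ such that no family of a node in $G$ meets both.

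Let $M$ be the set of nodes of $G$ whose family meets $R$, and let $M'=G\setminus M$. Then $R\subseteq M$ and $R'\subseteq M'$. Let $U$ and $U'$ collect the noise belonging to nodes in $M$ and $M'$ respectively. By (A4), $U\perp\!\!\!\perp U'$.

The parents of a node $v\in M$ lie in $R\cup K$. By induction on $v$, the variable $X_v$ is a function of $U$ and of those $X_u$ with $u\in K$ and $u<v$. The same holds for $M'$ and $U'$. Using (A1) and (A3), we can therefore add the nodes of $K$ to the conditioning variable one at a time, in topological order. This gives $(U\perp\!\!\!\perp U'\,|\,X_K)$.

Finally, $X_I$ is a function of $(U,X_K)$, and $X_{I'}$ is a function of $(U',X_K)$. Hence $(X_I\perp\!\!\!\perp X_{I'}\,|\,X_K)$. □

*Proof of Theorem 1.* An admissible concept implies h-independence, so (5) holds under the ordered Markov condition. If $y\in B$ and $F(y)$ is not a diagnosis, then $\rho(y;x)=0$ for some $x\in B$, and so $\mathbb P(y|B)=0$. Among the configurations of $B$ with a given fault set, $\mathbb P(\cdot|B)$ is proportional to $p$. Therefore

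$$\mathbb P(\cdot|B)=\sum_D\mathbb P(F(X)=D\,|\,B)\,P_D ,$$

which proves part 1.

Now let $D$ be a diagnosis, and take the model of Lemma 2. By minimality, every $y\in B$ with $F(y)\ne D$ has a fault outside $D$. So $\mathbb P(y|B)=0$ for these $y$, and $\mathbb P(\cdot|B)=P_D$. □

### 3.4. Consequences

The theorem extends to the concepts in the literature without checking that each is admissible.

**Corollary 1.** *The conclusions of Theorem 1 hold for h-independence, kr-independence, full independence, and the conjunction of layer independence with h-independence.*

*For ordinary tables and the global Markov condition, they also hold for epistemic independence, cs-independence, and the conjunction of layer independence with epistemic independence.*

*Proof.* In each case Lemma 1 applies and gives part 1. For part 2, it suffices to find one admissible concept that implies all those listed.

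Let $\mathbb P^\epsilon$ be proportional to $\sum_i\epsilon^i\mathbb P_i$, as in [6, Section 2.3]. Declare $(X\perp\!\!\!\perp Y|Z)$ when standard conditional independence holds under every $\mathbb P_i$ and under every $\mathbb P^\epsilon$ with $\epsilon>0$. Conditions (A1) and (A3) are inherited from standard independence.

The distributions $\mathbb P^\epsilon$ are positive and converge to $\mathbb P$ as $\epsilon\to0$. Also, $\circ(A)$ is the order to which $\mathbb P^\epsilon(A)$ vanishes. Taking limits and orders in the standard independence equations gives (A2) and all the concepts of Section 2.2.

For (A4), suppose the marginals have $m_1,m_2,\dots$ layers. Put the product of their layers $i_1,i_2,\dots$, with the product distribution, in layer $i_1+m_1i_2+m_1m_2i_3+\cdots$. Then every $\mathbb P_i$ and every $\mathbb P^\epsilon$ is a product distribution. □

Individual models of the ordered Markov condition can violate d-separation [6, Appendix A]. The bounds cannot.

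**Corollary 2.** *Take bounds over the models of the ordered Markov condition, for an admissible concept or for h-, kr-, or full independence. Suppose $K$ d-separates $I$ and $I'$. Let $f$ and $C$ depend only on $X_I$, let $C'$ depend only on $X_{I'}$, and let $C\cap C'\cap x_K$ be possible. Then*

$$\overline{\mathbb E}(f\,|\,C\cap C'\cap x_K)=\overline{\mathbb E}(f\,|\,C\cap x_K),$$

*and likewise for lower expectations.*

*Proof.* The bounds are unchanged if we keep only the models of the global Markov condition. In each of these, the two expectations agree by h-independence. □

**Corollary 3.** *For an admissible concept and either Markov condition, the joint full distribution is unique if and only if the fault sets $F(x)$, $x\in\Omega$, form a chain under inclusion.*

*Proof.* If they form a chain, every $B$ has a single diagnosis. If $F(x)$ and $F(y)$ are incomparable, the bounds on $\mathbb P(x|\{x,y\})$ are $0$ and $1$. □

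## 4. The structure of infinitesimal networks and of kr-independence

Consider sequences of standard Bayesian networks on the given graph whose rows are positive exactly on the allowed values. Require the rows to converge to the tables, in the following sense: the distribution within each block tends to $p$, and for each fault $j$ the ratio $t_j$ of the mass of $j$ to the mass of $j^+$ tends to zero. Let $\mathcal E$ be the set of full conditional probabilities on $\Omega$ that are limits of such sequences. Its members are models, and they satisfy the global Markov condition for kr- and h-independence.

Identify each fault set with its indicator vector in $\mathbb R^J$. Along such a sequence, the probability of $x$ is

$$(1+o(1))\;p(x)\,t^{F(x)},\qquad\text{where } t^{F(x)}=\prod_{j\in F(x)}t_j. \tag{10}$$

Conversely, each positive vector $t$ defines a standard network $\mathbb P^{t}$ with these ratios and with distribution exactly $p$ within each block. Hence

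$$\mathcal E=\bigcap_{\delta>0}\operatorname{closure}\{\mathbb P^{t}:t\in(0,\delta)^J\},$$

and $\mathcal E$ is compact.

We now give $\mathcal E$ coordinates that involve no limits. The *score* of a full conditional probability on $\Omega$ is the vector

$$s(\mathbb P)=\sum_{\{x,y\}}\Big(\mathbb P(x|\{x,y\})\,F(x)+\mathbb P(y|\{x,y\})\,F(y)\Big),$$

where the sum runs over unordered pairs of distinct configurations. Its $j$th coordinate adds up the probabilities of fault $j$ given each pair. The score lies in the zonotope

$$\mathcal Z=\sum_{\{x,y\}}[F(x),F(y)],$$

a Minkowski sum of segments. Let $\mathcal Z_{\min}$ be its *Pareto boundary*: the set of $z\in\mathcal Z$ such that no other point of $\mathcal Z$ is coordinatewise at most $z$.

Finally, let $\Delta(\mathbb P)$ be the sum, over the same pairs, of the Kullback–Leibler divergence of $\mathbb P(\cdot|\{x,y\})$ from the distribution proportional to $(p(x),p(y))$.

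**Theorem 2.** *For every network:*

1. *The score is a homeomorphism from $\mathcal E$ onto $\mathcal Z_{\min}$. Two members of $\mathcal E$ have the same sequence of layers exactly when their scores lie in the relative interior of the same face of $\mathcal Z$.*
2. *Every member of $\mathcal E$ is the limit of $\mathbb P^t$ along $t_j=\beta_j\epsilon^{w_j}$, $\epsilon\to0$, for some positive reals $\beta_j$ and positive integers $w_j$.*
3. *A full conditional probability on $\Omega$ belongs to $\mathcal E$ if and only if its score lies in $\mathcal Z_{\min}$ and it minimizes $\Delta$ among full conditional probabilities with that score.*
4. *$\mathcal E$ is contractible.*

By part 2, $\mathcal E$ is exactly the set of joint distributions obtained from Cozman's $\epsilon$-parametrized networks with the given tables. By part 1, one real number per fault identifies a member.

McLennan [17] studied the topology of consistent conditional systems in games. Matúš [15] showed that pairwise scores map all full conditional probabilities on a finite set onto a permutohedron, and Morton [18] extended this using moment maps and entropy. We adapt their method to a fixed graph with fixed tables, where the Pareto boundary appears.

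*Proof.* Orient each pair $e=(x,y)$, and put

$$u_e=F(x)-F(y),\qquad a_e=\log\frac{p(x)}{p(y)},\qquad q_e=\mathbb P(x|\{x,y\}).$$

Up to a fixed translation, $s(\mathbb P)=\sum_eq_eu_e$. If $\mathbb P\in\mathcal E$, then (10) gives vectors $\theta_k=\log t^{(k)}$, all of whose coordinates tend to $-\infty$, with

$$\theta_k\cdot u_e\ \longrightarrow\ \log\frac{q_e}{1-q_e}-a_e\ \in[-\infty,\infty]. \tag{11}$$

*The score lies in $\mathcal Z_{\min}$.* Suppose $z\in\mathcal Z$ has coefficients $q'_e\in[0,1]$, with $z\le s(\mathbb P)$ and $z\ne s(\mathbb P)$. Then

$$\sum_e(q_e-q'_e)\,\theta_k\cdot u_e=\theta_k\cdot(s(\mathbb P)-z)\ \longrightarrow\ -\infty .$$

But each term on the left is bounded below. By (11), it converges if $0<q_e<1$, and it is eventually nonnegative if $q_e\in\{0,1\}$. This is a contradiction.

*The score is injective on $\mathcal E$.* If $\mathbb P,\mathbb P'\in\mathcal E$ have the same score, then

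$$\sum_e(q_e-q'_e)\,(\theta_k-\theta'_k)\cdot u_e=0\qquad\text{for all }k.$$

By (11), each term with $q_e\ne q'_e$ is eventually positive. Hence $q=q'$, and so $\mathbb P=\mathbb P'$.

*The score is surjective.* Take $z\in\mathcal Z_{\min}$. Let $\Phi$ be the face of the rational polyhedron $\mathcal Z+\mathbb R^J_{\ge0}$ that has $z$ in its relative interior. Choose an integer vector $w\ge0$ whose minimum over this polyhedron is attained exactly on $\Phi$.

If $w_j=0$, then $\Phi$ contains the ray from $z$ in the $j$th coordinate direction. As $z$ is relatively interior, $\Phi$ also contains points slightly in the opposite direction, which contradicts $z\in\mathcal Z_{\min}$. So $w$ is strictly positive, and $\Phi$ is the face of $\mathcal Z$ that minimizes $w$.

Consider all coefficient vectors $q$ that represent $z$. They have $q_e=0$ when $w\cdot u_e>0$, and $q_e=1$ when $w\cdot u_e<0$. Call the remaining pairs *tied*. Since $z$ is relatively interior to $\Phi$, some representation has $0<q_e<1$ on all tied pairs.

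Minimize $\Delta$, viewed as a function of $q$, over the representations of $z$. It is strictly convex, with partial derivatives $\log(q_e/(1-q_e))-a_e$. These are infinite at $0$ and $1$, so the unique minimizer has $0<q_e<1$ on tied pairs. By Lagrange's condition, there is $\lambda\in\mathbb R^J$ such that

$$\log\frac{q_e}{1-q_e}=a_e+\lambda\cdot u_e\qquad\text{for all tied }e.$$

Put $t_j=\exp(\lambda_j)\,\epsilon^{w_j}$. By (10), $\mathbb P^t$ converges to a member of $\mathcal E$ whose pair probabilities are these $q_e$. Its score is $z$.

A continuous bijection from the compact set $\mathcal E$ onto $\mathcal Z_{\min}$ is a homeomorphism. The construction and injectivity also prove parts 2 and 3. The layers of the member just constructed are the level sets of $w\cdot F(x)$, in increasing order. They correspond to the signs of the numbers $w\cdot u_e$, and these sign patterns correspond bijectively to faces of the zonotope. This completes part 1.

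*Contractibility.* For $z\in\mathcal Z$, let $R(z)$ be the point of least Euclidean norm in $\{z'\in\mathcal Z:z'\le z\}$. Nonempty polyhedra with a fixed constraint matrix vary continuously, in the Hausdorff distance, with the right-hand side [11]. Hence $R$ is continuous. As $\mathcal Z$ lies in the nonnegative orthant, $R(z)\in\mathcal Z_{\min}$, and $R$ fixes every point of $\mathcal Z_{\min}$. So $\mathcal Z_{\min}$ is a retract of a convex set, and is contractible. □

**Corollary 4.** *As $\mathbb P$ ranges over $\mathcal E$, the expectation $\mathbb E(f|B)$ takes exactly the values between the bounds (4). The same holds for the models of either Markov condition under h- or kr-independence.*

*Proof.* All these sets of models contain $\mathcal E$ and respect the bounds. For a diagnosis $D$, take $t_j=\epsilon$ on $D$ and $t_j=\epsilon^{|D|+1}$ elsewhere. The limit has posterior $P_D$, so both bounds are attained in $\mathcal E$. Intermediate values are attained because $\mathcal E$ is connected. □

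**Corollary 5.** *Fix full distributions of $X$ and $Y$ with $m+1$ and $m'+1$ layers, where $m,m'\ge1$. The kr-independent joint distributions with these marginals are characterized by Theorem 2(3). Their scores identify them with a contractible polyhedral complex of dimension $m+m'-1$.*

*Proof.* These distributions form the set $\mathcal E$ of the two-node network with no edge, which has $m+m'$ faults. Each face in $\mathcal Z_{\min}$ lies in a hyperplane. For $w=(1,\dots,1)$, the layer pairs $(i,j-1)$ and $(i-1,j)$ are tied. Their difference is the unit vector of the $i$th fault of $X$ minus that of the $j$th fault of $Y$. These differences span a space of dimension $m+m'-1$. □

**Example 2.** Let $X$ and $Y$ be bits, each equal to $1$ with probability zero. Write $\alpha$ for the probability of $(1,0)$ given $\{(1,0),(0,1)\}$. A kr-independent joint distribution has score $(1+\alpha,\,2-\alpha)$, so $\mathcal Z_{\min}$ is a segment. Its interior is the family in Table 2 of [6], and its endpoints are the two distributions in Table 11 of [6]. □

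## 5. Computing the bounds

In this section the tables are rational, $A$ fixes the value of one variable, and the evidence $B\ne\emptyset$ fixes the values of some variables. Treewidth refers to the moral graph.

For $S\subseteq J$, put $p_S(x)=p(x)$ if $x\in\Omega$ and $F(x)\subseteq S$, and $p_S(x)=0$ otherwise. This is a product of local factors, and the factor of node $v$ depends on $S$ only through the faults of $v$. Write $p_S(B)=\sum_{x\in B}p_S(x)$. Then $S$ is a diagnosis exactly when it is minimal subject to $p_S(B)>0$, and in that case

$$P_S(A)=p_S(A\cap B)/p_S(B). \tag{12}$$

### 5.1. Exact inference

A *selector* is a uniformly distributed root with a binary child, its *alarm*, whose value $1$ is allowed but has probability zero in every row. Suppose that all faults belong to alarms and that all alarms are observed to be $1$. Then the diagnoses correspond to the joint values of the selectors that are compatible with the evidence. This lets us adapt reductions used for credal networks [9].

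**Theorem 3.** *Deciding whether $\overline{\mathbb P}(A|B)\ge\gamma$, for rational $\gamma$, is $\mathrm{NP}^{\mathrm{PP}}$-complete. For any fixed treewidth bound of at least two it is NP-complete. It is NP-hard even for polytrees with at most two parents and three values per node.*

*Proof.* For membership, guess $S$ and compute $p_S(B)$, $p_S(A\cap B)$, and $p_{S\setminus\{j\}}(B)$ for each $j\in S$. These numbers show whether $S$ is a diagnosis and whether (12) is at least $\gamma$. They can be computed with a counting oracle in general, and by variable elimination when treewidth is bounded.

E-MAJSAT asks, for a Boolean formula $\varphi(y,z)$, whether some $y$ makes $\varphi$ true for more than half of the assignments $z$. It is $\mathrm{NP}^{\mathrm{PP}}$-complete [14]. Use binary selectors for $y$, fair bits for $z$, and deterministic nodes for the gates of $\varphi$. Let $B$ set all alarms to $1$, and let $A$ say that the output is true. If $z$ has $m\ge1$ bits, the instance is positive exactly when $\overline{\mathbb P}(A|B)\ge\frac12+2^{-m}$.

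Product Partition asks whether positive integers $a_1,\dots,a_m$ can be split into two groups with equal products. It is NP-complete [19]. Take a root $H$ uniform on $\{-1,0,1\}$, selectors $Y_i\in\{-1,1\}$, and binary nodes $O_i$ with

$$\mathbb P(O_i=1\,|\,h,y_i)=\frac{a_i^{hy_i}}{2a_i}.$$

The graph is a polytree whose moral graph has treewidth two. Let $B$ set all alarms and all $O_i$ to $1$. The diagnosis corresponding to $y$ gives $H=0$ the probability

$$\frac1{1+r+1/r},\qquad r=\prod_ia_i^{y_i}.$$

This is at least $1/3$ exactly when $r=1$. □

### 5.2. Networks of bounded width

There may be exponentially many diagnoses. However, minimality can be tested during variable elimination with a bounded amount of extra information. We combine this test with two known pruning methods: keeping a linear basis, as in Tzeng's equivalence test for automata [22], and keeping one vector per grid cell, as in the scheme of Mauá, de Campos and Zaffalon [16].

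**Theorem 4.** *Fix bounds on the treewidth and on the number of values per variable.*

1. *One can decide in polynomial time whether $\underline{\mathbb P}(A|B)=\overline{\mathbb P}(A|B)$, and compute the common value if so.*
2. *For $0<\eta\le1$, both bounds can be computed within a factor $1+\eta$, in time polynomial in the input size and $1/\eta$.*

*Proof.* Absorb the evidence into the local factors of $p_S$. A tree decomposition yields a rooted binary tree with these $n$ factors as leaves, such that the factors below any vertex share boundedly many variables with the rest.

For a vertex $\tau$, let $J_\tau$ be the set of faults of the leaves below it. For $S\subseteq J_\tau$, define the *message* $m_\tau(S)$ by multiplying the factors below $\tau$ and summing out all their variables, except the shared variables and the query variable. Messages are nonnegative vectors of length at most a constant $d$. At an internal vertex with children $1$ and $2$,

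$$m_\tau(S_1\cup S_2)=\mu_\tau\big(m_1(S_1),m_2(S_2)\big),$$

where $\mu_\tau$ is bilinear with nonnegative coefficients. The root message gives both terms of (12).

Define the *signature* of $S$ as the pair

$$U=\operatorname{supp}m_\tau(S),\qquad V=\bigcup_{S'\subsetneq S}\operatorname{supp}m_\tau(S').$$

No cancellation occurs, so $\mu_\tau$ induces an operation $\hat\mu_\tau$ on supports that distributes over unions. Supports also grow with $S$. Hence

$$U=\hat\mu_\tau(U_1,U_2),\qquad V=\hat\mu_\tau(V_1,U_2)\cup\hat\mu_\tau(U_1,V_2).$$

Thus the signatures at the children determine the signature at $\tau$. The number of signatures is bounded. At the root, $S$ is a diagnosis exactly when $U\ne\emptyset$ and $V=\emptyset$.

Both algorithms compute a list of sets at each vertex, together with their messages and signatures. At a leaf, list all subsets of $J_\tau$; there are boundedly many. At an internal vertex, form all unions of one listed set from each child, and then prune. Every stored vector is a true message, so its entries have polynomially many bits.

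For part 1, keep within each signature at most $d$ sets, whose messages span those of the candidates. By bilinearity and induction, every $m_\tau(S)$ lies in the span of the listed messages with the signature of $S$. At the root, the condition $P_S(A)=\gamma$ is a homogeneous linear equation in the message. So it holds for all diagnoses if and only if it holds for the listed ones.

For part 2, put $\delta=\eta/(8n)$. Within each signature, group the candidates by rounding their nonzero entries down to powers of $1+\delta$, and keep one set per group. Nonzero entries lie between $2^{-L}$ and $2^L$, with $L$ polynomial in the input size. So the lists have size $O((L/\delta)^d)$.

Suppose the subtree at $\tau$ has $h$ vertices. By induction, every $S\subseteq J_\tau$ has a listed representative with the same signature, whose message agrees with $m_\tau(S)$ entrywise within a factor $(1+\delta)^h$. At the root, $h\le2n$. Every diagnosis is therefore represented by a listed diagnosis whose ratio (12) agrees with its own within a factor $(1+\delta)^{4n}\le1+\eta$. Return the least and greatest ratios among the listed diagnoses. □

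## 6. Credal networks

Suppose each row of a graph is given a finite set of standard distributions. The *strong extension* of this credal network is the convex hull of the Bayesian networks obtained by choosing one distribution per row. It is usually adopted as a definition. Theorem 1 derives it from precise assessments, using auxiliary variables in the manner of [4].

**Corollary 6.** *For every such credal network there are a network with ordinary tables and additional variables, and evidence $B$, with the following property. For every admissible concept and either Markov condition, the convex hull of the distributions of the original variables given $B$ is the strong extension.*

*Proof.* For each row, add a selector that chooses one of the distributions of that row, and make it a parent of the row's node. Disallow values that have probability zero under the chosen distribution. Let $B$ set all alarms to $1$. The diagnoses are the choices of one distribution per row, and each $P_D$ induces the corresponding Bayesian network. Apply Theorem 1. □

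## 7. Conclusion

A finite Bayesian network has well-defined lower and upper probabilities given any possible evidence, including evidence of probability zero. These bounds are determined by minimal diagnoses. They are the same for all admissible concepts of independence, and they obey d-separation even when individual joint distributions do not.

Choosing infinitesimals selects a point within these bounds, and every point can be selected. The possible choices form a contractible complex with one real coordinate per fault. For two variables and no edge, this complex describes kr-independence.

The invariance does not extend to joint ranges of several queries, or to layer independence taken alone. We have not treated infinite spaces.

## Appendix A. Limits of the invariance

The first example shows that two queries together can distinguish the ordered and global Markov conditions.

**Example 3.** Take bits $Y,X,W$, in this order, with the single edge $Y\to W$. Let $Y$ be fair, and let $X=1$ and $W=1$ be null in every row. Following Table 4 of [6], take four layers on which $(X,W)$ equals $00$, $10$, $01$ and $11$. Let $Y=0$ have probabilities $\frac12,\frac12,\beta,\gamma$ in these layers. The ordered Markov condition for h-independence holds for all $\beta,\gamma\in(0,1)$. The global condition forces $\mathbb P(Y=0|X=0,W=1)=\mathbb P(Y=0|X=1,W=1)$, that is, $\beta=\gamma$. Each query alone has range $[0,1]$ under both conditions. □

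The next two examples show that both restrictions on epistemic independence in Corollary 1 are needed.

**Example 4.** Take three bits with no edges, each equal to $1$ with probability zero. Use the singleton layers

$$000,\ 100,\ 010,\ 110,\ 001,\ 111,\ 101,\ 011.$$

The ordered Markov condition holds for epistemic independence. Yet $\mathbb P(X_2=1|X_1=1,X_3=1)=1$, whereas both bounds in (4) are zero. □

**Example 5.** Let $X$ have root block $\{0\}$ and a uniform null block $\{a,b\}$. Let $Y$ be a bit with null value $1$, and take no edge. Use the layers $\{(0,0)\}$, $\{(a,0),(b,0)\}$, $\{(0,1)\}$, $\{(a,1)\}$, $\{(b,1)\}$, each with the uniform distribution. Then $X$ and $Y$ are epistemically independent. Yet $\mathbb P(X=a|X\ne0,Y=1)=1$, whereas both bounds in (4) are $\frac12$. □

Finally, layer independence alone fails (A2) and can violate the bounds.

**Example 6.** Take two bits with no edge, and the layers $\{X=0\}$ and $\{X=1\}$. Let $Y=0$ have probability $\frac12$ in the first layer and $\frac13$ in the second. Then $X$ and $Y$ are layer independent. Yet $\mathbb P(Y=0|X=1)=\frac13$, whereas both bounds in (4) are $\frac12$. □
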